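\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sfe}{\mathsf{e}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}.}

\begin{document}

\title{Online Two-Sided Capacitated Submodular Maximization Beyond the Configuration LP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Capacitated Submodular Maximization Beyond the Configuration LP}
\institute{}
\maketitle

\begin{abstract}
We study the assignment of workers, who arrive i.i.d.\ from a known distribution, to tasks with monotone submodular utilities when both sides have capacities. Xu (WINE 2023) obtained a competitive ratio of $0.436$ for this problem when task capacities are constant, and $\rho=(19-67\sfe^{-3})/27\approx 0.5802$ for coverage utilities. We give a polynomial-time algorithm with ratio $0.581$ for all monotone submodular utilities, with no restriction on capacities or arrival rates. We also show that $\rho$ is exactly the gap of the two linear programs used in the earlier work, so no analysis against either of them can reach our ratio. If all task capacities are at least $b$, a simpler algorithm achieves $1-1/\sfe-O(1/\sqrt b)$.
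\end{abstract}

\section{Introduction}

A gig platform often has to staff a task with a small team, chosen from workers who log in one at a time. What a new member is worth depends on who has been hired already, and a position cannot be reclaimed once it is filled. Two applications illustrate this.

\head{Covering skills} A project needs several skills and can pay for only a few workers. A worker is useful for the skills that the team still lacks, so the utility is a weighted coverage function.

\head{Forming diverse teams} A survey gains from every respondent, but less from one whose group is already well represented~\cite{ADF}. Such a utility is monotone and submodular, and need not be a coverage function.

\medskip
Xu~\cite{Xu23} formalized these situations in the following two models.

\head{Online Capacitated Submodular Maximization (ON-CSM)} A bipartite graph $(I,J,E)$ joins tasks $I$ to worker types $J$. Task $i$ has a positive integer capacity $b_i$ and a monotone submodular function $g_i$ on sets of neighboring types. We have $g_i(\emptyset)=0$, and $g_i$ is given by a value oracle. Type $j$ has a positive integer capacity $b_j$ and a known rate $r_j>0$, where $\sum_j r_j=T$. In each of $T$ independent rounds one worker arrives, whose type is $j$ with probability $r_j/T$. The worker must be assigned at once, and permanently, to at most $b_j$ distinct neighboring tasks. Task $i$ may receive at most $b_i$ workers, and it earns $g_i$ of the set of their types. The objective is the expected total utility.

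\head{Online Capacitated Coverage Maximization (ON-CCM)} This is the special case in which every $g_i$ is a weighted coverage function.

\medskip
The ratios proved in~\cite{Xu23} are $0.580$ for ON-CCM and $0.436$ for ON-CSM, the second for constant $b_i$ only. That paper also asks for the true strength of its benchmark linear programs (LPs). We improve both ratios with one algorithm and answer the question about the LPs.

\section{Preliminaries, Main Contributions, and Other Related Work}

We assume $b_i\le T$, which loses nothing. Polynomial time means polynomial in $|I|$, $|J|$, $T$ and $1/\epsilon$. We add a \emph{null} type $0$, and let $g_i$ ignore it and all non-neighbors of $i$.

\head{Competitive ratio} Let $\OPT$ be the expected utility of the best allocation in hindsight. An algorithm has ratio $c$ if its expected utility is at least $c\cdot\OPT$ on every instance. As in~\cite{Xu23}, the regime of interest is $T\to\infty$.

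\head{The existing benchmarks} For ON-CSM, \cite{Xu23} bounds $\OPT$ by the configuration LP below. It has a variable $z_{i,S}\ge0$ for each set $S$ of at most $b_i$ neighbors of $i$, and $x_{ij}$ stands for $\sum_{S\ni j}z_{i,S}$.
\begin{equation}\label{lp:conf}
\max\sum_{i,S}g_i(S)z_{i,S}\quad\text{s.t.}\quad \sum_S z_{i,S}\le1,\quad x_{ij}\le r_j,\quad \sum_i x_{ij}\le b_jr_j .
\end{equation}
For ON-CCM it uses a \emph{coverage LP} over $x\in[0,1]^E$, with the last two constraints above and $\sum_jx_{ij}\le b_i$. There a feature of task $i$ earns its weight times $\min(1,\sum_j x_{ij})$, where the sum is over the types that cover it. The next example limits both programs.

\begin{example}\label{ex:gap}
There is one task, of capacity $3$. Its features are the points $u\in\{1,2,3\}^n$, each of weight $3^{-n}$. For $1\le\ell\le n$ and $1\le a\le 3$, type $(\ell,a)$ has rate $1/n$ and capacity $1$, and covers $\{u:u_\ell=a\}$. A useless type takes the remaining rate $T-3$. Both LPs have value $1$: put weight $1/n$ on each set $\{(\ell,1),(\ell,2),(\ell,3)\}$.

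The number $B$ of useful arrivals is binomial with parameters $T$ and $3/T$. Two of them share an index $\ell$ with probability at most $9/(2n)$. If no two do, any $k$ of them cover weight $1-(2/3)^k$. Hence
\[
\OPT\le 1-\E\big[(2/3)^{\min(B,3)}\big]+\frac{9}{2n}\ \longrightarrow\ \rho:=\frac{19-67\sfe^{-3}}{27}=0.580158\ldots
\]
as $n,T\to\infty$. Product constructions of this kind go back to Feige~\cite{Feige}.
\end{example}

\head{Glossary of Notations} Table~\ref{tab:not} collects the symbols used in more than one section.

\begin{table}[ht]
\centering
\caption{Notation. We use the convention $0^0=1$.}\label{tab:not}
\begin{tabular}{l@{\quad}l}
\toprule
$g(j\mid S)$ & The marginal value $g(S\cup\{j\})-g(S)$.\\
$q_b(\lambda)$ & $\Pr[\Pois(\lambda)<b]$, where $\Pois(\lambda)$ is Poisson with mean $\lambda$.\\
$m_b(\lambda)$ & $\E[\min(\Pois(\lambda),b)]=\int_0^\lambda q_b(u)\,du$.\\
$\theta_b$ & $1-1/b$.\\
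$\kappa_b(s)$ & $1-\E\big[\theta_b^{\min(\Pois(bs),b)}\big]$. We write $\kappa_b=\kappa_b(1)$, so $\kappa_3=\rho$.\\
\bottomrule
\end{tabular}
\end{table}

\head{Main Contributions}

\begin{theorem}[Section~\ref{sec:main}]\label{thm:main}
For every $\epsilon>0$, there is a polynomial-time algorithm for ON-CSM with competitive ratio at least $0.58103-\epsilon-3T^{-1/3}$, for arbitrary capacities and arrival rates. In particular, the ratio $0.581$ is achievable for all sufficiently large $T$.
\end{theorem}

\begin{theorem}[Section~\ref{sec:lp}]\label{thm:lp}
For every $T$, the ON-CSM algorithm of~\cite{Xu23} earns at least $\rho$ times the value of LP~\eqref{lp:conf}. No algorithm, even a clairvoyant one, can guarantee a larger fraction of LP~\eqref{lp:conf} or of the coverage LP.
\end{theorem}

\begin{theorem}[Section~\ref{sec:main}]\label{thm:large}
If $b_i\ge b$ for all tasks, there is a polynomial-time algorithm for ON-CSM with ratio at least $1-1/\sfe-1/(\sfe\sqrt{2\pi b})-\epsilon-O(T^{-1/3})$.
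\end{theorem}

\head{Remarks on Theorems~\ref{thm:main}--\ref{thm:large}} (1) Theorem~\ref{thm:main} raises the ratio for ON-CSM from $0.436$ to $0.581$ and removes the assumption of constant capacities. (2) For ON-CCM the numerical gain over $\rho$ is small. Its significance comes from Theorem~\ref{thm:lp}: the number $\rho$ is a hard limit for the existing benchmarks, yet it is not the optimal ratio. (3) We do not determine the optimal ratio. Even for coverage utilities and uncapacitated tasks, $1-1/\sfe$ cannot be beaten in polynomial time unless $\mathrm{NP}=\mathrm{RP}$~\cite{KPV}, and Udwani and Wajc~\cite{UW} have since made this bound unconditional. So Theorem~\ref{thm:large} is optimal as $b\to\infty$, while in general the answer lies between $0.581$ and $1-1/\sfe$.

\head{Main Techniques} The ratio $\rho$ comes from applying the classical greedy recursion~\cite{NWF,KPV} directly to the workers that a task accepts. Only tasks of capacity $2$ or $3$ then fall short of $0.581$. We let such a task fill its last slot with a worker that another task cannot use.

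Here we borrow from online matching with unit capacities. Our benchmark adapts constraints of Jaillet and Lu~\cite{JL} and of Huang and Shu~\cite{HS}. From Yan~\cite{Yan} we take the pairing of tasks, and the plan of offsetting late second choices by early rejections. Two new difficulties arise in our model. First, the greedy recursion needs each accepted type to have a prescribed law and to be independent of the other accepted types. We arrange early rejections that cancel the bias of the second choices exactly, type by type. Second, a worker with $b_j>1$ can fill several tasks at once, so tasks may tend to be full together. A quadratic constraint guarantees enough independent arrivals to overcome this.

Like~\cite{Xu23}, we use the dependent rounding (DR) of Gandhi et al.~\cite{GKPS}. It maps $z\in[0,1]^n$ to a random $X\in\{0,1\}^n$ such that (\textbf{P1}) $\E[X_i]=z_i$, (\textbf{P2}) $\sum_iX_i\le\lceil\sum_iz_i\rceil$, and (\textbf{P3}) $\E[X_iX_k]\le z_iz_k$ for $i\ne k$.

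\head{Other Related Work} Kapralov, Post and Vondr\'ak~\cite{KPV} showed that greedy achieves $1-1/\sfe$ for i.i.d.\ arrivals when tasks are uncapacitated and $b_j=1$. Xu~\cite{Xu24} returned to ON-CCM and gave ratios parameterized by the least task capacity and by the number of workers covering a feature. We know of no earlier bound above $\rho$ for ON-CCM that holds for all capacities and arrival rates. When all capacities are $1$, our problem is edge-weighted online stochastic matching. Yan~\cite{Yan} was the first to beat $1-1/\sfe$ there for arbitrary rates, and Afshinmehr and Ashuri~\cite{AA} reached $0.7002$ using a duality of D\"utting, Feldman and Molina~\cite{DFM}. For a single task and random-order arrivals, Abdi et al.~\cite{ABHKM} proved that the optimal ratio tends to $1-1/\sfe$ as the capacity grows.

\section{The Exact Gap of the Configuration LP}\label{sec:lp}

\begin{lemma}\label{lem:drift}
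Let $g$ be monotone submodular with $g(\emptyset)=0$. Let $O$ be a random subset of $J$, and put $x_j=\Pr[j\in O]$ and $o=\E[g(O)]$. Then for every set $S$,
\begin{equation}\label{eq:drift}
\sum_jx_j\,g(j\mid S)\ge o-g(S).
\end{equation}
Suppose also that $\sum_jx_j\le b$. Let $Z_1,Z_2,\dots$ be independent, each equal to $j$ with probability $x_j/b$ and null otherwise. Then $\E[g(\{Z_1,\dots,Z_n\})]\ge(1-\theta_b^n)\,o$.
\end{lemma}
\begin{proof}
Take expectations in $g(O)\le g(S)+\sum_{j\in O}g(j\mid S)$ to get~\eqref{eq:drift}. By~\eqref{eq:drift}, the deficits $D_n=o-\E[g(\{Z_1,\dots,Z_n\})]$ satisfy $D_{n+1}\le\theta_bD_n$, and $D_0=o$. \qed
\end{proof}

\begin{lemma}\label{lem:kappa}
For all $b\ge1$ we have $\kappa_b\ge\rho$ and $\kappa_b\ge1-1/\sfe-1/(\sfe\sqrt{2\pi b})$. Moreover, with $\delta=0.014$, we have $\kappa_b(1-\delta)\ge0.5819$ for all $b\notin\{2,3,4\}$.
\end{lemma}
\begin{proof}
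Let $A=\Pois(b)$. Then $\E[\theta_b^A]=1/\sfe$, and
\[
\theta_b^{\min(A,b)}-\theta_b^A=\theta_b^b\big(1-\theta_b^{(A-b)^+}\big)\le\frac{(A-b)^+}{\sfe b}.
\]
Since $\E[(A-b)^+]/b=\sfe^{-b}b^b/b!\le1/\sqrt{2\pi b}$, the second bound follows. It gives $\kappa_b\ge0.5878$ for $b\ge11$. For smaller $b$ we evaluate $\kappa_b=1-q_b(b-1)/\sfe-\theta_b^b(1-q_b(b))$, rounding down:
\begin{center}
\begin{tabular}{c@{\quad}*{5}{c@{\quad}}}
\toprule
$b$&1&2&3&4&5\\
$\kappa_b$&0.6321&0.5808&0.5801&0.5826&0.5853\\
\midrule
$b$&6&7&8&9&10\\
$\kappa_b$&0.5877&0.5898&0.5917&0.5934&0.5948\\
\bottomrule
\end{tabular}
\end{center}
So the minimum is $\kappa_3=\rho$. Finally, $\kappa_b'(s)=\sfe^{-s}q_b((b-1)s)$ decreases in $s$. Therefore $\kappa_b-\kappa_b(1-\delta)\le0.0053\,q_b((b-1)(1-\delta))$. This suffices for $b=1$ and $b\ge6$, and also for $b=5$ because $q_5(3.944)<0.64$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lp}]
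The algorithm of~\cite{Xu23} solves LP~\eqref{lp:conf}. It uses DR to send a worker of type $j$ to task $i$ with probability $x_{ij}/r_j$, and the task accepts the first $b=b_i$ workers sent to it. So in each round, independently, $i$ is sent type $j$ with probability $x_{ij}/T$. Note that $\sum_jx_{ij}\le b$.

Add null workers until $i$ is sent a worker with probability exactly $b/T$ in each round. These only use up capacity, so the utility cannot increase. The task now accepts $\min(B,b)$ samples as in Lemma~\ref{lem:drift}, where $B$ is binomial with mean $b$ and independent of the sampled types. Apply that lemma with $O$ drawn from the distribution $z_{i,\cdot}$, putting any missing mass on $\emptyset$. The task earns at least a fraction $1-\E[\theta_b^{\min(B,b)}]$ of its LP value.

The function $n\mapsto\theta_b^{\min(n,b)}=\max(\theta_b^n,\theta_b^b)$ is convex, and a binomial variable is below the Poisson variable of the same mean in the convex order. So the fraction is at least $\kappa_b\ge\rho$. Example~\ref{ex:gap} gives the converse. \qed
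\end{proof}

\section{Online Capacitated Submodular Maximization (ON-CSM)}\label{sec:main}

In this section we use the \emph{Poisson model}, in which each type $j$ arrives during $[0,1]$ as an independent Poisson process of rate $r_j$. Returning to $T$ rounds costs at most $3T^{-1/3}$ in the ratio (Appendix~\ref{app:pois}). Let $O_i$ be the set of types that the clairvoyant optimum gives to task $i$. Put $o_i=\E[g_i(O_i)]$ and $x^*_{ij}=\Pr[j\in O_i]$, so that $\OPT=\sum_io_i$.

\subsection{A Convex Benchmark and a DR-Based Algorithm}

We use $\delta=0.014$ and the following constants.
\begin{center}
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
$b$&$s_b$&$f_b$&$\mu_b$&$\tau_b$&$\Delta_b$\\
\midrule
2&$5/4$&1.05&0.39&0.14&0.0034\\
3&$33/16$&1.31&$15/16$&0.275&0.0059\\
4&$93/32$&--&1.55&0&--\\
\bottomrule
\end{tabular}
\end{center}
Let $\cP$ be the convex set of vectors $x$, supported on $E$, that satisfy
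\begin{align}
&0\le x_{ij}\le\min(1,r_j),\quad \sum_{j\in J}x_{ij}\le b_i,\quad\sum_{i\in I}x_{ij}\le b_jr_j, &&\text{for all }i,j;\label{c:basic}\\
&\sum_{j\in J}(2x_{ij}-r_j)^+\le b_i-f_{b_i},&&\text{if }b_i\in\{2,3\};\label{c:flex}\\
&\sum_{j\in J}x_{ij}^2/r_j\le s_{b_i},&&\text{if }b_i\in\{2,3,4\}.\label{c:quad}
\end{align}

\begin{lemma}\label{lem:valid}
We have $x^*\in\cP$.
\end{lemma}
\begin{proof}
Constraints~\eqref{c:basic} follow by taking expectations. Fix a task $i$, write $b=b_i$, and let $0<u\le1$. Let $U=\{j:x^*_{ij}>ur_j\}$ and $\lambda=\sum_{j\in U}r_j$. The number of arrivals with types in $U$ is $\Pois(\lambda)$, and $i$ receives at most $b$ of them. Hence
\begin{equation}\label{eq:natural}
\sum_j(x^*_{ij}-ur_j)^+\le m_b(\lambda)-u\lambda\le\int_0^\infty(q_b(v)-u)^+\,dv.
\end{equation}
Take $u=1/2$. The concave function $2m_b(\lambda)-\lambda$ is largest where $q_b(\lambda)=1/2$. For $b=2$ this is at $\lambda\approx1.678$, with value below $0.949$. For $b=3$ it is at $\lambda\approx2.674$, with value below $1.682$. This proves~\eqref{c:flex}.

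Integrating~\eqref{eq:natural} over $u\in(0,1]$ gives $\sum_j(x^*_{ij})^2/r_j\le\int_0^\infty q_b(v)^2\,dv$. This integral equals $\sum_{0\le a,c<b}\binom{a+c}{a}2^{-a-c-1}=s_b$, which proves~\eqref{c:quad}. \qed
\end{proof}

For $x\in\cP$, put $x_{i0}=b_i-\sum_{j\in J}x_{ij}$. A \emph{sample} for task $i$ is a random type that equals $j\in J\cup\{0\}$ with probability $x_{ij}/b_i$. Given a random variable $N_i\in\{0,\dots,b_i\}$, define
\[
\Phi_i(x)=\E\big[g_i(\{Z_1,\dots,Z_{N_i}\})\big],\qquad c_i=1-\E\big[\theta_{b_i}^{N_i}\big],
\]
where the $Z_n$ are samples, independent of each other and of $N_i$. The offline phase rests on the following lemma, proved in Section~\ref{sec:offline}.

\begin{lemma}\label{lem:offline}
Given the laws of the $N_i$, we can compute in polynomial time a random $x\in\cP$ with $\E[\sum_i\Phi_i(x)]\ge\sum_ic_io_i-\epsilon\cdot\OPT$.
\end{lemma}

We next set up the online phase for a fixed $x\in\cP$. Write $p_{ij}=x_{ij}/r_j$, and call task $i$ \emph{active} if $b_i\in\{2,3\}$.

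\head{Seats} When a worker of type $j$ arrives, round each $2p_{ij}$ to an adjacent integer $Y_i$ by applying DR to the fractional parts. Every task with $Y_i=2$ becomes the \emph{holder} of a seat of its own. The tasks with $Y_i=1$ are paired in a fixed order, and a leftover task is paired with a dummy $\bot$. Each pair shares one seat, and a fair coin makes one member its holder and the other its \emph{backup}.

By (\textbf{P2}) there are $\lceil\sum_iY_i/2\rceil\le b_j$ seats. Given $Y$, two tasks $i\ne k$ are both holders with probability at most $Y_iY_k/4$. So (\textbf{P1}) and (\textbf{P3}) give
\begin{equation}\label{eq:seats}
\begin{gathered}
\Pr[i\text{ is a holder}]=p_{ij},\qquad \Pr[i\text{ is a backup}]=\min(p_{ij},1-p_{ij}),\\
\Pr[i\text{ and }k\text{ are both holders}]\le p_{ij}p_{kj}.
\end{gathered}
\end{equation}

For each task $i$ we also generate two independent Poisson streams of null workers, each of rate $x_{i0}$. Every null worker has one seat. In the first stream $i$ holds the seat and there is no backup. In the second, $\bot$ holds it and $i$ is the backup.

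The seats held by $i$ are its \emph{primary} seats. They form a Poisson process of rate $b_i$, whose types are independent samples. The seats at which $i$ is the backup have total rate $b_i-\sum_{j\in J}(2x_{ij}-r_j)^+$. If $i$ is active, this is at least $f_{b_i}$ by~\eqref{c:flex}. We then thin these seats independently to rate exactly $f_{b_i}$, and call the remaining ones the \emph{candidates} of $i$.

\head{Offers} Let $i$ be active and let $k\ne i$ be a possible holder. We define a \emph{release time} $\sigma_{ik}$. If $k=\bot$ or $b_k\notin\{2,3,4\}$, let $\sigma_{ik}=1-\delta$.

Otherwise let $n=b_k$, and consider the primary seats of $k$ at those workers where $i$ is not a holder. By~\eqref{eq:seats}, \eqref{c:quad} and the Cauchy--Schwarz inequality, they form a Poisson process of rate
\[
\lambda_{ik}\ge n-\sum_{j\in J}x_{ij}x_{kj}/r_j\ge n-\sqrt{s_3s_n}\ge\mu_n .
\]
Thin this process independently to rate $\mu_n$, and let $\Gamma_{ik}$ be the time of its $n$th point. Let $\sigma_{ik}=\Gamma_{ik}$ if $\tau_n<\Gamma_{ik}\le1$, and $\sigma_{ik}=\infty$ otherwise.

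An \emph{offer} to $i$ is a candidate of $i$ that arrives strictly after $\sigma_{ik}$, where $k$ is its holder.

\medskip
The algorithm below uses \emph{skip probabilities} $\alpha_{ij}$, which are specified in~\eqref{eq:alpha}. A task that accepts a seat is assigned the corresponding worker.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} A DR-based algorithm with backups for ON-CSM ($\ALG$).
\smallskip\hrule\smallskip
\noindent\textbf{Offline Phase.} Compute $x$ by Lemma~\ref{lem:offline}, with the following $N_i$.
\begin{enumerate}
\item If $b_i\notin\{2,3,4\}$, let $N_i=\min(\Pois(b_i(1-\delta)),b_i)$.
\item If $b_i=4$, let $N_i=\min(\Pois(4),4)$.
\item If $b_i=b\in\{2,3\}$, take the law of $\min(\Pois(b),b)$ and move probability $\Delta_b$ from the value $b-1$ to the value $b$.
\end{enumerate}
\noindent\textbf{Online Phase.} Form seats and offers as workers arrive. Task $i$ acts as follows.
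\begin{enumerate}
\item If $b_i\notin\{2,3,4\}$, it accepts the first $b_i$ primary seats that arrive by time $1-\delta$.
\item If $b_i=4$, it accepts its first four primary seats.
\item If $b_i=b\in\{2,3\}$, it accepts its first $b-1$ primary seats. It fills its \emph{last slot} as follows.
\begin{enumerate}
\item If its first offer arrives before its $b$th primary seat, it accepts that offer.
\item Otherwise it accepts the $b$th primary seat, with one exception. If that seat arrives by time $\tau_b$ and has type $j$, the task \emph{skips} it with probability $\alpha_{ij}$. After a skip it accepts the next primary seat, if there is one.
\end{enumerate}
\end{enumerate}
\hrule

\head{Remarks on $\ALG$} Task capacities are respected, and a task appears in at most one seat of any worker. For worker capacities, we must check that the holder $k$ never accepts a seat that is offered to its backup $i$. This is clear if $k=\bot$ or $b_k\notin\{2,3,4\}$. Otherwise at least $n=b_k$ primary seats of $k$ came earlier. So $k$ could accept the seat only as its $(n+1)$st primary seat, after a skip. But then its $n$th primary seat arrived at time $\sigma_{ik}>\tau_n$, and could not have been skipped.

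We analyze $\ALG$ with exact values of $\lambda_{ik}$ and $\alpha_{ij}$. Appendix~\ref{app:sim} shows that estimating them by simulation costs at most $\epsilon\cdot\OPT$.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:large}}

The main step is the following guarantee for active tasks, proved in Section~\ref{sec:last}.

\begin{theorem}\label{thm:last}
For every $x\in\cP$ there are $\alpha_{ij}\in[0,1]$ such that each active task $i$ has expected utility at least $\Phi_i(x)$ in $\ALG$.
\end{theorem}

\begin{proof}[of Theorem~\ref{thm:main}]
A task that is not active earns exactly $\Phi_i(x)$ in expectation. By Theorem~\ref{thm:last} and Lemma~\ref{lem:offline}, $\ALG$ therefore earns at least $\sum_ic_io_i-\epsilon\cdot\OPT$. It remains to bound $c_i$.

If $b_i\notin\{2,3,4\}$, then $c_i=\kappa_{b_i}(1-\delta)\ge0.5819$ by Lemma~\ref{lem:kappa}. If $b_i=4$, then $c_i=\kappa_4\ge0.5826$. If $b_i=b\in\{2,3\}$, then $c_i=\kappa_b+\Delta_b\theta_b^{b-1}/b$, and
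\[
\kappa_2+\tfrac14\cdot0.0034>0.5816,\qquad \kappa_3+\tfrac4{27}\cdot0.0059>0.58103 .
\]
Appendices~\ref{app:pois} and~\ref{app:sim} complete the proof, after rescaling $\epsilon$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:large}]
Apply Lemma~\ref{lem:offline} with $N_i=\min(\Pois(b_i),b_i)$. Let every task accept its first $b_i$ primary seats and nothing else. Then task $i$ earns $\Phi_i(x)$, and $c_i=\kappa_{b_i}$. Now use Lemma~\ref{lem:kappa} and Appendix~\ref{app:pois}. Capping the capacities at $T$ changes the bound by only $O(T^{-1/2})$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:last}}\label{sec:last}

Fix an active task $i$, and write $b=b_i$, $f=f_b$ and $x_j=x_{ij}$. For the analysis, continue its primary stream beyond time $1$. Denote the arrival times of this stream by $t_1<t_2<\cdots$ and its types by $Z_1,Z_2,\dots$. Let $\Theta$ be the time of the first offer to $i$, with $\Theta=\infty$ if there is none. Define
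\[
\beta=\Pr[\Theta\le1],\qquad a_j=\Pr[\Theta<t_b\text{ and the first offer has type }j]\quad(j\in J\cup\{0\}).
\]

\begin{lemma}\label{lem:offers}
The offers to $i$ are independent of its primary stream. Moreover,
\[
0.0179\cdot\frac{f}{f_3}\le\beta\le0.021f,\qquad a_j\le0.021\,m_b(b)\cdot\frac{x_j}{b}.
\]
\end{lemma}
\begin{proof}
View all workers, real and null, as one Poisson process in which each point is marked with its type, its seats and its coins. The points where $i$ is a holder and the remaining points form independent processes. The candidates of $i$ and all the times $\sigma_{ik}$ are determined by the remaining points. This proves the independence.

Let $y_{jk}$ be the rate of candidates with type $j$ and holder $k$. Then $\sum_{j,k}y_{jk}=f$, and $\sum_ky_{jk}\le x_j$ by~\eqref{eq:seats}. Let $F_k(t)=\Pr[\sigma_{ik}<t]$. We claim that for every $k$,
\begin{equation}\label{eq:F}
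\int_0^1F_k(t)\,dt\le0.021,\qquad \int_0^1F_k(t)\,f_3\sfe^{-f_3(1-t)}\,dt\ge0.0179.
\end{equation}
If $k=\bot$ or $b_k\notin\{2,3,4\}$, the two integrals are $\delta$ and $1-\sfe^{-f_3\delta}>0.0181$.

Otherwise let $n=b_k$ and $\mu=\mu_n$, so that $\Gamma_{ik}$ is a sum of $n$ independent exponentials of rate $\mu$. The first integral is at most $\int_0^1(1-q_n(\mu t))\,dt=1-m_n(\mu)/\mu$. The second equals $\Pr[\sigma_{ik}+\xi<1]$, where $\xi$ is an independent exponential of rate $f_3$. It is therefore at least $\Pr[\Gamma_{ik}+\xi<1]-V_n$, where
\[
V_n=\Pr[\Gamma_{ik}\le\tau_n]\Pr[\xi<1]=(1-q_n(\mu\tau_n))(1-\sfe^{-f_3}).
\]
The simplex $\{u\in\mathbb{R}_+^{n+1}:\sum_\ell u_\ell<1\}$ has volume $1/(n+1)!$, and each coordinate has mean $1/(n+2)$ on it. Integrating the joint density of the $n+1$ exponentials over this simplex, Jensen's inequality gives
\[
\Pr[\Gamma_{ik}+\xi<1]\ge U_n:=\frac{\mu^nf_3}{(n+1)!}\exp\Big(-\frac{n\mu+f_3}{n+2}\Big).
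\]
The following values now prove~\eqref{eq:F}.
\begin{center}
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
$n$&$1-m_n(\mu_n)/\mu_n$&$U_n$&$V_n$\\
\midrule
2&$<0.02095$&$>0.01969$&$<0.00106$\\
3&$<0.01992$&$>0.01971$&$<0.00173$\\
4&$<0.01781$&$>0.01802$&$0$\\
\bottomrule
\end{tabular}
\end{center}

The event $\{\sigma_{ik}<t\}$ depends only on points strictly before $t$, and there is no candidate in $(t,1]$ with probability $\sfe^{-f(1-t)}$. By the Mecke formula~\cite[Theorem~4.1]{LP},
\[
\beta\ge\Pr[\text{the last candidate is an offer}]=\sum_{j,k}y_{jk}\int_0^1F_k(t)\sfe^{-f(1-t)}\,dt\ge0.0179\cdot\frac f{f_3},
\]
where we used $f\le f_3$. Also, $\beta$ is at most the expected number of offers, which is $\sum_{j,k}y_{jk}\int_0^1F_k(t)\,dt\le0.021f$.

Finally, $\Pr[t_b>t]=q_b(bt)$ decreases in $t$, while $F_k$ increases. Independence and Chebyshev's integral inequality give
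\[
a_j\le\sum_ky_{jk}\int_0^1F_k(t)\,q_b(bt)\,dt\le0.021\,x_j\int_0^1q_b(bt)\,dt .
\]
The last integral equals $m_b(b)/b$. \qed
\end{proof}

The type of an accepted offer need not be distributed as a sample. To correct for this, we skip each type exactly as often as we accept it through an offer. Let $Q=\Pr[t_b\le\tau_b,\ t_b<\Theta]$ be the probability that a skip is allowed, and set
\begin{equation}\label{eq:alpha}
\alpha_{ij}=\frac{a_j}{Q\cdot x_j/b}\qquad(\text{and }\alpha_{ij}=0\text{ if }x_j=0).
\end{equation}
By Lemma~\ref{lem:offers}, $Q\ge(1-q_b(b\tau_b))(1-0.021f)$. For $b=2$ this exceeds $0.0318$, while $0.021\,m_2(2)<0.0307$. For $b=3$ it exceeds $0.0496$, while $0.021\,m_3(3)<0.0489$. So $\alpha_{ij}\le1$.

\begin{lemma}\label{lem:slot}
Let $\gamma$ be the probability that the last slot is filled, and let $W$ be the type in it. Then $\Pr[W=j]=\gamma x_j/b$ for all $j\in J\cup\{0\}$, and the content of the slot is independent of $(Z_1,\dots,Z_{b-1})$. Moreover, $\gamma\ge1-q_b(b)+\Delta_b$.
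\end{lemma}
\begin{proof}
The content of the slot is determined by the offers, the times $t_n$, the types $Z_b,Z_{b+1}$ and the skip coin. These are jointly independent of $Z_1,\dots,Z_{b-1}$.

By~\eqref{eq:alpha}, a seat of type $j$ is skipped with probability exactly $a_j$. The slot is filled by an offer, by the $b$th primary seat, or by the $(b+1)$st. Adding these three cases,
\[
\Pr[W=j]=a_j+\Big(\frac{x_j}b\Pr[t_b\le1,\ t_b<\Theta]-a_j\Big)+\frac{x_j}b\Pr[\text{skip},\ t_{b+1}\le1].
\]
This is proportional to $x_j$, and summing over $j$ shows that it equals $\gamma x_j/b$.

The slot stays empty in only two cases. The first is that there is no offer and $t_b>1$, which has probability $(1-\beta)q_b(b)$. The second is that there is a skip and $t_{b+1}>1$. A skip has probability $\sum_ja_j\le\beta$. For $t\le1$, the probability $\Pr[t_{b+1}>1\mid t_b=t]=\sfe^{-b(1-t)}$ increases in $t$. Given $\Theta$, a skip conditions the arrival times only on the event $t_b\le\min(\tau_b,\Theta)$. Hence
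\[
\Pr[t_{b+1}>1\mid\text{skip}]\le\Pr[t_{b+1}>1\mid t_b\le\tau_b]=\frac{\sfe^{-b}(b\tau_b)^b/b!}{1-q_b(b\tau_b)}=:\eta_b .
\]
It follows that $\gamma\ge1-q_b(b)+\beta\,(q_b(b)-\eta_b)$. We have $q_2(2)>0.4060$ and $\eta_2<0.1628$, and also $q_3(3)>0.4231$ and $\eta_3<0.0913$. By Lemma~\ref{lem:offers}, the last term is at least $0.0143\cdot0.2432>\Delta_2$ for $b=2$, and at least $0.0179\cdot0.3318>\Delta_3$ for $b=3$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:last}]
Let $A=\Pois(b)$ be the number of primary seats in $[0,1]$, and let $d_n=\E[g_i(Z_{n+1}\mid\{Z_1,\dots,Z_n\})]\ge0$. By monotonicity and submodularity, the utility of $i$ is at least
\[
g_i\big(\{Z_1,\dots,Z_{\min(A,b-1)}\}\big)+g_i\big(W\mid\{Z_1,\dots,Z_{b-1}\}\big),
\]
where the second term is $0$ if the slot is empty. By Lemma~\ref{lem:slot}, this has expectation $\sum_{n=0}^{b-2}\Pr[A>n]\,d_n+\gamma d_{b-1}$. On the other hand, $\Phi_i(x)=\sum_{n=0}^{b-1}\Pr[N_i>n]\,d_n$. The coefficients agree for $n\le b-2$, and $\Pr[N_i>b-1]=1-q_b(b)+\Delta_b\le\gamma$. \qed
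\end{proof}

\subsection{Proof of Lemma~\ref{lem:offline}}\label{sec:offline}

By Lemma~\ref{lem:drift}, the point $x^*$ would suffice, but we do not know it. Instead we run a form of continuous greedy~\cite{Von} with time-dependent weights, in the spirit of~\cite{Feldman}.

We choose $v^1,\dots,v^M\in\cP$ in turn and output their average $x$. A sample from $x$ can be drawn by picking a uniform \emph{label} $s\in\{1,\dots,M\}$ and then sampling from $v^s$. Draw the $N_i$ samples of task $i$ in this way. Let $K_{is}$ be the number of samples with label $s$, and $R_{is}$ the number with label above $s$. Let $S_{is}$ be the set of sampled types with label at most $s$. The potential
\[
\Psi_s=\sum_i\E\Big[\theta_{b_i}^{R_{is}}\big(o_i-g_i(S_{is})\big)\Big]
\]
depends only on $v^1,\dots,v^s$. We have $\Psi_0=\OPT-\sum_ic_io_i$ and $\Psi_M=\OPT-\sum_i\Phi_i(x)$. So it suffices to keep $\E[\Psi_M-\Psi_0]\le\epsilon\cdot\OPT$.

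Task $i$ contributes to $\Psi_s-\Psi_{s-1}$ the expectation of
\[
\theta_{b_i}^{R_{is}}\Big[\big(1-\theta_{b_i}^{K_{is}}\big)\big(o_i-g_i(S_{i,s-1})\big)-\big(g_i(S_{is})-g_i(S_{i,s-1})\big)\Big].
\]
This is $0$ if $K_{is}=0$. It is at most $o_i$ if $K_{is}\ge2$, which has probability at most $T^2/M^2$. If $K_{is}=1$, we apply~\eqref{eq:drift} to $O_i$ and $S_{i,s-1}$, and average over the new sample. Altogether,
\begin{gather*}
\Psi_s-\Psi_{s-1}\le\sum_{(i,j)\in E}w^s_{ij}\,(x^*_{ij}-v^s_{ij})+\frac{T^2}{M^2}\OPT,\\
\text{where}\quad w^s_{ij}=\frac1{b_i}\E\Big[\mathbf 1\{K_{is}=1\}\,\theta_{b_i}^{R_{is}}\,g_i(j\mid S_{i,s-1})\Big].
\end{gather*}
The weights $w^s$ are determined by $v^1,\dots,v^{s-1}$ and do not involve the unknown $o_i$. If $v^s$ maximizes $w^s\cdot v$ over $\cP$, the sum is nonpositive by Lemma~\ref{lem:valid}. We take $M=\lceil2T^2/\epsilon\rceil$, so the remaining terms add up to at most $\epsilon\cdot\OPT/2$.

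It remains to carry out each maximization with expected error at most $\epsilon\cdot\OPT/(2M)$. For every edge $(i,j)$,
\begin{equation}\label{eq:single}
\OPT\ge(1-\sfe^{-r_j})\,g_i(\{j\})\ge\tfrac12\min(1,r_j)\,g_i(\{j\}).
\end{equation}
The mean of $L$ independent trials estimates $w^s_{ij}$ with expected absolute error at most $g_i(\{j\})/\sqrt L$. By~\eqref{c:basic} and~\eqref{eq:single}, using these estimates loses at most $2|E|\cdot\OPT/\sqrt L$ in expectation. For the same reason, the estimated objective is at most $2|E|\cdot\OPT$ on $\cP$. The set $\cP$ is down-closed and is given by polynomially many explicit convex constraints. So the ellipsoid method~\cite{GLS} finds a feasible point within any inverse-polynomial relative error. A polynomially large $L$ completes the proof. \qed

\section{Conclusions and Future Work}

We have shown that general submodular utilities are no harder than coverage utilities relative to the LPs of~\cite{Xu23}, whose gap is exactly $\rho$. We have also shown that an adaptive algorithm exceeds $\rho$. We have not optimized our constants. The gain over $\rho$ is small mainly because offers ignore all workers that two tasks share, and because only one slot of a task is adaptive. The main open question is whether $1-1/\sfe$ can be achieved for all capacities.

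\appendix

\section{From Poisson Arrivals to $T$ Rounds}\label{app:pois}

Reductions of this kind are standard for matching~\cite{HS}. We give the short argument for submodular utilities.

Let $\OPT_n$ be the expected optimum with $n$ i.i.d.\ arrivals. Take an optimal allocation of $n'\ge n$ workers, and keep a uniformly random $n$ of them. Write each task's utility as a sum of successive marginal values. By submodularity, the kept workers contribute at least their original marginals. Hence $\OPT_n\ge(n/n')\OPT_{n'}$.

Let $\zeta=T^{-1/3}$, where we may assume $T\ge2$. Consider the Poisson instance with rates $(1-\zeta)r_j$, which has $N=\Pois((1-\zeta)T)$ arrivals. Chebyshev's inequality gives
\[
\E[N\mathbf 1\{N>T\}]=(1-\zeta)T\Pr[N\ge T]\le\zeta T .
\]
So the optimum of this instance is at least $\E[N\mathbf 1\{N\le T\}]\cdot\OPT_T/T\ge(1-2\zeta)\OPT_T$.

We simulate a $c$-competitive algorithm for this instance. We draw the arrival times ourselves, attach the real workers to them in order, and stop when either list ends. The simulation is exact if $N\le T$. The runs with $N>T$ account for at most $\E[\OPT_N\mathbf 1\{N>T\}]\le\zeta\cdot\OPT_T$ of the algorithm's expected utility. The resulting ratio is at least $c(1-2\zeta)-\zeta\ge c-3\zeta$.

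\section{Estimating the Parameters of $\ALG$}\label{app:sim}

We estimate the unknown probabilities by simulation, as in attenuation-based algorithms such as~\cite{BSSX}. The rate $\lambda_{ik}$ equals $b_k-\sum_jr_j\Pr[i,k\text{ are both holders}\mid\text{type }j]$, and it is at least $0.39$. So sampling the seat assignment gives the thinning probability $\mu_{b_k}/\lambda_{ik}$ to any inverse-polynomial additive accuracy, with high probability.

Next consider $\alpha_{ij}$. By the Mecke formula, $a_j/r_j$ is the probability that a worker of type $j$, inserted at a uniformly random time, is accepted by $i$ as an offer. Also, $Q$ is a probability and exceeds $0.03$. So we can estimate $p_{ij}\alpha_{ij}=b_ia_j/(r_jQ)$ to any inverse-polynomial additive accuracy. We divide this estimate by $p_{ij}$ and truncate the result to $[0,1]$. For the null type, we estimate $a_0/x_{i0}$ directly by inserting a null worker whose backup is $i$. These simulations use the estimated thinning probabilities. A run tosses polynomially many coins in expectation, so the resulting bias is negligible once those estimates are accurate enough.

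Now couple the exact and the estimated algorithm on the same arrivals. For any inverse-polynomial $\epsilon'$, we can ensure that at each worker, given the arrivals, some coin differs with probability at most $\epsilon'$. The utility of either run is at most $\sum_{(i,j)\in E}g_i(\{j\})\mathbf 1\{j\text{ arrives}\}$. Given that $j$ arrives, the expected number of real and null workers is at most $1+T+2|I|T$. By~\eqref{eq:single}, the expected loss is at most $\epsilon'(1+T+2|I|T)|E|\cdot\OPT$. Choosing $\epsilon'$ and the failure probability of the estimates small enough makes the total loss at most $\epsilon\cdot\OPT$. The allocation is feasible whatever the estimates are.

\end{document}
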